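# Asymmetric Representation Boosting for Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymmetric reinforcement learning reveals the simulator's state to the agent during training. A common explanation of its success is that the state turns the hard problem of learning a memory into the easier problem of learning from single inputs. We prove a general form of this claim. *Asymmetric Representation Boosting* uses a history-state critic to repair an observation encoder. It makes polynomially many calls to a weak agnostic learner on single observations and to a planner for problems with finitely many observations. The result is as good, up to any chosen error, as every recurrent policy that reads observations through the learner's class, however large that policy's memory. No realizability, decodability, or observability is assumed. For finite state spaces and arbitrary observation spaces, this gives polynomial time when the dynamics are uncontrolled or the competing policy's uncertainty is confined to a constant number of states, and quasi-polynomial time under observability. The learner and the planner are both necessary. Under a standard cryptographic assumption, so is the privileged state.

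## 1 INTRODUCTION

An agent trained in simulation can use information that will be missing at execution time. In partially observable control this information is usually the latent state, and it is commonly given to a critic that guides a history-based policy [Pinto et al., 2018, Baisero and Amato, 2022]. This mechanism is called *asymmetry*.

Baisero et al. [2022] bring asymmetry to value-based learning with Asymmetric DQN (ADQN). Their theorems concern convergence, and they note that their exact method has no advantage over its symmetric counterpart. They explain the empirical advantage of ADQN informally. History representations are sequence models and are hard to train, state representations are feed-forward and are easy to train, and a history-state critic lets the second help the first.

This is a claim about computation. Without the state, learning a memory can be cryptographically hard even when observations are single bits and actions have no effect. With the state, one can train a classifier on single observations and pass its output to a Bayes filter. That works if the classifier recovers the true posterior, which is an unrealistic demand for inputs such as images. An imperfect classifier may lose what the task needs, and a planner may exploit its errors. A recurrent policy built from the same perceptual components could then do much better.

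Our goal is to close this gap in general, and we proceed in three steps. We first train an encoder by state reconstruction. We then turn it into a *surrogate* problem with finitely many observations, in which every competing policy keeps its value. Finally, we use a history-state critic to repair the encoder until plans made in the surrogate keep their value in the real problem. The resulting method, *Asymmetric Representation Boosting* (ARB), shows that **with privileged state, agnostic learning of recurrent policies reduces to planning and single-observation classification.**

## 2 RELATED WORK

Lee et al. [2023] show that access to the state makes POMDPs statistically tractable, using tabular observations or a realizable model class. Lambrechts et al. [2025] analyze asymmetric critics for a fixed memory. Amortila et al. [2024] reduce rich observations to latent dynamics when each observation determines the state.

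The closest computational results are those of Cai et al. [2024]. They obtain polynomial time with a classification oracle when the filter is deterministic and its decoder is realizable. They also obtain quasi-polynomial time for observable POMDPs with tabular observations. Theorem 5.1 extends both results to agnostic learning with arbitrary observation spaces. Our oracle is agnostic, and hence stronger than a realizable one, but Proposition 5.2 shows that our guarantee requires it. Joshi et al. [2025] make sequence learning tractable by revealing the target's intermediate computations. We never observe the competing policy or its memory.

Several of our tools are borrowed. Lemma 4.1 is standard multiaccuracy boosting [Hébert-Johnson et al., 2018]. For a single decision, Gopalan et al. [2023] derive loss guarantees from multiaccuracy together with a test of the predictor's own decisions; see also Zhao et al. [2021]. ARB follows this pattern, but must test an adaptive policy that reuses the predictor at every step. Using classifier outputs as likelihoods goes back to hybrid speech recognition [Bourlard and Morgan, 1994]. No-regret and adversarial model updates appear in Ross and Bagnell [2012] and Rigter et al. [2022], and trajectory trees in Kearns et al. [1999].

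## 3 BACKGROUND

### 3.1 POMDPS

We consider a POMDP $\langle\mathcal S,\mathcal A,\mathcal O,b_0,T,O,R\rangle$ with horizon $H$, finitely many actions, and rewards in $[0,1]$. The spaces $\mathcal S$ and $\mathcal O$ are standard Borel, and all functions are measurable. The sensor depends on the state through a *label* $y(s)\in[M]$. At time $t=0,\dots,H-1$ the agent selects $a_t$ from its action-observation history $h_t$ and earns $R(s_t,a_t)$. Then
$$s_{t+1}\sim T(s_t,a_t),\qquad o_{t+1}\sim O(\cdot\mid y(s_{t+1})).$$
We write $y_t=y(s_t)$, and $J(\pi)$ for the expected return of a policy $\pi$.

Every finite-state POMDP has this form with $y(s)=s$, after storing the last transition in the state if necessary. In general, $M$ can be far smaller than $|\mathcal S|$.

During training we can sample from $O(\cdot\mid y)$. We also have a *latent simulator*, which is a randomized program for $b_0$, $T$, $R$, and $y$. Section 5 replaces both by ordinary episodes with visible states when $\mathcal S$ is finite. Arithmetic has unit cost, and polynomials may depend on the encoding length of an observation.

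### 3.2 WEAK AGNOSTIC LEARNING

Let $\mathcal F$ be a class of functions $\mathcal O\to[-1,1]$ containing the constant $1$. A *weak agnostic learner* for $\mathcal F$ [Kalai et al., 2008] receives $\alpha,\delta>0$ and i.i.d. pairs $(o,r)$ with $r\in[-1,1]$. In time $\mathrm{poly}(1/\alpha,1/\delta)$ it returns a function $g:\mathcal O\to[-1,1]$ that can be evaluated in such time. If $\mathbb E[rf(o)]\ge\alpha$ for some $f\in\mathcal F$, then with probability at least $1-\delta$,
$$\mathbb E[rg(o)]\ge\theta,$$
where $\theta=1/\mathrm{poly}(1/\alpha)$ is known. The function $g$ need not belong to $\mathcal F$. We assume such a learner unless stated otherwise.

### 3.3 HISTORY-STATE VALUE FUNCTIONS

A *scope* $\Sigma$ assigns a set of states to each history. A scoped policy $(\pi,\Sigma)$ stops earning rewards once $s_t\notin\Sigma(h_t)$. Its history-state value function is zero at time $H$, and otherwise satisfies
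$$U(h,s)=\mathbf 1\{s\in\Sigma(h)\}\;\mathbb E_{a\sim\pi(h)}\Big[R(s,a)+\mathbb E_{s',o\mid s,a}\,U(hao,s')\Big].\tag{1}$$
Its value is $J(\pi,\Sigma)=\mathbb E_{s\sim b_0}U(\varnothing,s)$. The choice $\Sigma\equiv\mathcal S$ gives the usual critic and $J(\pi)$. Other scopes are needed only for Theorem 5.1(b).

**Definition 3.1 (Simple Policies).** A scoped policy is *$B$-simple* if, for all $h,a,s$, the function $o\mapsto U(hao,s)$ equals $\sum_j\lambda_jf_j(o)$ for some $f_j\in\mathcal F$ with $\sum_j|\lambda_j|\le B$.

This restricts only the dependence on the newest observation. The functions $f_j$ and the coefficients may vary arbitrarily with $h,a,s$.

**Definition 3.2 (Readout Policies).** An *$m$-readout policy* has a memory $z$, in an arbitrary set, that determines its action and scope. The memory is updated by $z\leftarrow F(z,c_z(o))$, where $F$ is arbitrary, $c_z:\mathcal O\to[m]$, and each indicator $\mathbf 1\{c_z(\cdot)=j\}$ lies in $\mathcal F$.

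An $m$-readout policy is $mH$-simple in every POMDP, because $U(hao,s)\in[0,H]$ depends on $o$ only through $c_z(o)$.

### 3.4 OPERATOR NOTATION

Let $\Delta_M$ be the probability simplex, $\mathbf e_y$ its vertices, and $\Pi$ the Euclidean projection onto it. An *encoder* is a map $p:\mathcal O\to\Delta_M$. Draw a uniform label $Y$ and $o\sim O(\cdot\mid Y)$, and let $\nu$ be the law of $o$. For bounded $u:\mathcal O\to\mathbb R$, define
$$Ou(y)=\mathbb E_{o\sim O(\cdot\mid y)}[u(o)],\qquad O^pu(y)=M\,\mathbb E_{o\sim\nu}[p_y(o)u(o)].$$
Thus $O^p$ is the possibly unnormalized sensor implied by $p$, and
$$(Ou-O^pu)(y)=M\,\mathbb E\big[(\mathbf 1\{Y=y\}-p_y(o))\,u(o)\big].\tag{2}$$
We call $p$ *$\alpha$-multiaccurate* if the expectation in (2) has absolute value at most $\alpha$ for all $y$ and all $u\in\mathcal F$. The reconstruction loss is
$$\Phi(p)=\mathbb E\|\mathbf e_Y-p(o)\|_2^2\in[0,2].$$

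## 4 ASYMMETRIC REPRESENTATION LEARNING

Section 4.1 trains an encoder and Section 4.2 builds its surrogate. Section 4.3 adds the critic and proves the main theorem. Section 4.4 gives a variant for prediction that needs no labels.

### 4.1 STATE RECONSTRUCTION

**Lemma 4.1 (Audit).** *There is a procedure $\mathrm{Audit}(p,\alpha,\delta)$ that, with probability at least $1-\delta$, returns an $\alpha$-multiaccurate encoder $p'$ with $\Phi(p')\le\Phi(p)$. It uses $\mathrm{poly}(M,1/\alpha,1/\delta)$ time and evaluations of $p$. Computing $p'(o)$ takes one evaluation of $p(o)$ and polynomial additional time (proof in Appendix A.1).*

**Limitations** A multiaccurate encoder can be useless for decisions, as Casacuberta et al. [2025] observe using majority functions. Let $o$ be uniform on $\{\pm1\}^3$, let the label be $\mathrm{Maj}(o_1,o_2,o_3)$, and take $\mathcal F=\{1,o_1,o_2\}$. The encoder that predicts $\mathrm{Maj}(o_1,o_2,-o_3)$ is exactly multiaccurate. It is correct half of the time, whereas guessing $o_1$ is correct three quarters of the time. Full calibration would exclude this example, but verifying it requires exponentially many samples in $M$ [Gopalan et al., 2024].

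### 4.2 FINITE SURROGATES

For $\epsilon\in(0,1]$ and $B\ge1$, set
$$\kappa=\frac{\epsilon}{12H^2},\qquad \alpha=\frac{\kappa}{2MB},\qquad n=\Big\lceil\frac{2M^2}{\kappa^2}\log\frac{4M|\mathcal A|^H}{\kappa}\Big\rceil .$$
For each stage $t=1,\dots,H$, draw independent *landmarks* $x_{t,1},\dots,x_{t,n}\sim\nu$. The *surrogate* of $p$ keeps $b_0$, $T$, and $R$. Its observations are $\{1,\dots,n,\bot\}$, with
$$\tilde O_t(i\mid y)=(1-\kappa)\frac Mn\,p_y(x_{t,i}).\tag{3}$$
The remaining probability goes to $\bot$. If the entries in (3) sum to more than one for some $y$, stage $t$ instead always emits $\bot$. For $u$ defined on $\mathcal O\cup\{\bot\}$, write
$$\tilde O_tu(y)=\sum_i\tilde O_t(i\mid y)\,u(x_{t,i})+\tilde O_t(\bot\mid y)\,u(\bot).$$

**Lemma 4.2 (Sampling).** *Let $p$ be $\alpha$-multiaccurate. Fix at most $|\mathcal A|^H$ functions $u:\mathcal O\to[0,H]$ independently of the stage-$t$ landmarks. Give them any values $u(\bot)\in[0,H]$, which may depend on those landmarks. Then*
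$$\mathbb E\max_{u,y}|\tilde O_tu(y)-O^pu(y)|\le4\kappa H$$
*(proof in Appendix A.2).*

A scoped policy can be run in the surrogate by showing it $x_{t,i}$ when $i$ is emitted. After $\bot$, its scope is empty. Let $\tilde J(\pi,\Sigma)$ be the resulting value.

**Lemma 4.3 (Value Preservation).** *If $p$ is $\alpha$-multiaccurate and $(\pi,\Sigma)$ is $B$-simple, then*
$$\mathbb E\,\tilde J(\pi,\Sigma)\ge J(\pi,\Sigma)-4.5\,\kappa H^2,$$
*where the expectation is over the landmarks (proof in Appendix A.3).*

**Planning** *Evidence* is a sequence $e_t=(a_0,\ell_1,\dots,a_{t-1},\ell_t)$ of actions and normalized likelihood vectors $\ell_j\in\Delta_M$. Together with the latent dynamics, it determines a belief. A *planner* is any deterministic procedure
$$a_t=\mathrm{Plan}(e_t,\tilde O_{t+1},\dots,\tilde O_H).$$
It may use the latent dynamics, but it keeps no memory between calls. A randomized planner is covered by fixing its random bits.

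In the surrogate, observation $i$ contributes $\ell_t=p(x_{t,i})$, and $\bot$ contributes the normalization of $\tilde O_t(\bot\mid\cdot)$. These are the exact likelihoods up to scale. Let $\tilde U_t(e,s)$ be the planner's expected remaining return in the surrogate, starting at time $t$ with evidence $e$ and true state $s$. This history-state critic is defined for all $e$ and $s$, and it depends only on the landmarks of stages after $t$. Let $\tilde J(\mathrm{Plan})=\mathbb E_{s\sim b_0}\tilde U_0(\varnothing,s)$.

In the real POMDP, the *transferred policy* calls the same planner with $\ell_t=p(o_t)$.

**Limitations** Lemma 4.3 ensures that a good planner has a high value in the surrogate. It says nothing about the transferred policy, which fails in the majority example.

### 4.3 ASYMMETRIC REPRESENTATION BOOSTING

ARB alternates audits with critic updates. A critic update selects a visited state and asks how well the agent would do from that state after each possible observation. It then lowers the probability of that state's label on the favorable observations.

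**Algorithm 1** Asymmetric Representation Boosting (ARB)

**Require:** a planner, a uniform initial encoder $p$, $\eta=\kappa/M$, and $K=\lceil\eta^{-2}\rceil$.

For $k=1,\dots,K$:

1. Set $p_k\leftarrow\mathrm{Audit}(p,\alpha,\eta^2)$.
2. Build a surrogate of $p_k$ with fresh landmarks. Let $\pi_k$ be its transferred policy.
3. Draw $\tau$ uniformly from $[H]$. Run $\pi_k$ in the real POMDP and record $e_{\tau-1},a_{\tau-1},s_\tau$.
4. Draw and store random bits $\omega$. Let $G_k(o)$ be the return of the surrogate rollout that uses $\omega$ and starts at time $\tau$ from state $s_\tau$ and evidence $(e_{\tau-1},a_{\tau-1},p_k(o))$.
5. Define the next encoder by $p(o)=\Pi\big(p_k(o)-\tfrac{\eta}{H}G_k(o)\,\mathbf e_{y_\tau}\big)$.

**Return** $\hat\pi=\pi_k$ and its surrogate, for a uniformly random $k\in[K]$.

**Theorem 4.4 (ARB Optimality).** *For every planner and every $B$-simple scoped policy $(\pi,\Sigma)$,*
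$$\mathbb E\,J(\hat\pi)\ \ge\ J(\pi,\Sigma)-\epsilon-\mathbb E\big[\tilde J(\pi,\Sigma)-\tilde J(\mathrm{Plan})\big].\tag{4}$$
*In particular, a planner that is $\epsilon$-optimal in the surrogates gives $\mathbb E\,J(\hat\pi)\ge J(\pi,\Sigma)-2\epsilon$. Training and executing $\hat\pi$ take $\mathrm{poly}(M,H,B,\log|\mathcal A|,1/\epsilon)$ time, samples, and calls to the planner and latent simulator.*

*Proof.* We express the loss from transfer through the critic, and then charge it to the reconstruction loss.

*Step 1: the loss from transfer.* Fix a round $k$ and its encoder $p_k$. Along a real episode of $\pi_k$, define
$$u_t(o)=\tilde U_t\big((e_{t-1},a_{t-1},p_k(o)),\,s_t\big).$$
Define $u_t(\bot)$ in the same way, using the likelihood vector of $\bot$. Given the surrogate and the episode up to time $t-1$, the next state has the same law in both problems. Hence
$$\tilde U_{t-1}(e_{t-1},s_{t-1})=R(s_{t-1},a_{t-1})+\mathbb E_{s_t}\big[\tilde O_tu_t(y_t)\big],$$
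while the conditional expectation of $\tilde U_t(e_t,s_t)$ is $\mathbb E_{s_t}[Ou_t(y_t)]$. Since $\tilde U_H=0$, telescoping gives
$$\tilde J_k(\mathrm{Plan})-J(\pi_k)=\sum_{t=1}^H\mathbb E\big[(\tilde O_tu_t-Ou_t)(y_t)\big].\tag{5}$$

*Step 2: removing the landmarks.* The function $u_t$ depends on the stage-$t$ landmarks, because the planner saw them when it chose the earlier actions. To control this dependence, sample in advance a real trajectory tree, with one child for each action at each node. The tree is independent of all landmarks, and running $\pi_k$ means following one of its paths. It is used only in the analysis.

Condition on the tree and on the landmarks after stage $t$. Each action sequence $a_0,\dots,a_{t-1}$ now determines $e_{t-1}$ and $s_t$, and therefore the restriction of $u_t$ to $\mathcal O$. That restriction belongs to a fixed family of at most $|\mathcal A|^t$ functions, so Lemma 4.2 applies. Define
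$$D_k=\sum_{t=1}^H\mathbb E\big[(O^{p_k}u_t-Ou_t)(y_t)\,\big|\,p_k\big].$$
If $p_k$ is $\alpha$-multiaccurate, (5) gives
$$\mathbb E\big[\tilde J_k(\mathrm{Plan})-J(\pi_k)\,\big|\,p_k\big]\le D_k+4\kappa H^2.$$
Otherwise the left side is at most $D_k+2H^2$, since it is at most $H$ and $D_k\ge-H^2$. The second case has probability at most $\eta^2\le\kappa/4$. Therefore
$$\mathbb E\big[\tilde J_k(\mathrm{Plan})-J(\pi_k)\big]\le\mathbb E D_k+4.5\,\kappa H^2.\tag{6}$$

*Step 3: the critic update.* Let $p_k^+$ be the encoder defined in line 5. Projection does not increase the distance to $\mathbf e_Y$, and $0\le G_k\le H$. Expanding the square and using (2),
$$\Phi(p_k^+)\le\Phi(p_k)-\frac{2\eta}{MH}\,(O^{p_k}G_k-OG_k)(y_\tau)+\eta^2.$$
For every $o$, the mean of $G_k(o)$ over $\omega$ is $u_\tau(o)$. Averaging also over $\tau$ and the remaining randomness,
$$\mathbb E\,\Phi(p_k^+)\le\mathbb E\,\Phi(p_k)-\frac{2\eta}{MH^2}\,\mathbb E D_k+\eta^2.$$
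Lemma 4.1 gives $\mathbb E\,\Phi(p_{k+1})\le\mathbb E\,\Phi(p_k^+)+2\eta^2$. Summing over rounds and using $0\le\Phi\le2$,
$$\frac1K\sum_{k=1}^K\mathbb E D_k\le\frac{MH^2}{2\eta}\Big(\frac2K+3\eta^2\Big)\le2.5\,\kappa H^2.\tag{7}$$

*Step 4: comparison.* Equations (6) and (7) give
$$\mathbb E\,J(\hat\pi)\ge\mathbb E\,\tilde J(\mathrm{Plan})-7\kappa H^2.$$
Lemma 4.3, with an additional loss of at most $\eta^2H$ for a failed audit, gives
$$\mathbb E\,\tilde J(\pi,\Sigma)\ge J(\pi,\Sigma)-5\kappa H^2.$$
Since $12\kappa H^2=\epsilon$, this proves (4).

*Step 5: cost.* The encoder is a chain of polynomially many updates. The function $G_k$ uses $o$ only through the vector $p_k(o)$, which the chain has already computed. Every other likelihood vector in its rollout is stored as a list of numbers. A critic update therefore adds at most $H$ planner calls and simulator steps to an evaluation, and never calls an earlier encoder again. With Lemma 4.1, each evaluation has polynomial cost. Training and execution make polynomially many evaluations. $\square$

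**Why ARB?** Audits prevent the encoder from discarding what a competing policy could use. Critic updates remove overconfidence that the planner relies on. Both make progress on the same bounded loss, so they cannot undo each other indefinitely. The update uses both arguments of the critic, since it varies what the agent saw while holding the true state fixed. A state-only critic would be constant in $o$.

**Limitations** ARB is model-based on the latent side, and its polynomial exponents are large. The executed policy never sees the true state, but it does run the planner and internal simulations. The theorem establishes the principle proposed for ADQN. It does not analyze ADQN's own gradient updates.

### 4.4 PREDICTION WITHOUT LABELS

When actions affect only rewards, we can drop the planner and allow an arbitrary kernel $\Pr(s',o\mid s)$ on an arbitrary state space. In exchange, the weak learner must handle one recurrent step, including its memory input.

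Suppose that training episodes reveal state features $\phi(s)\in\Delta_M$, and that $R(s,a)=\langle\rho_a,\phi(s)\rangle$ for known vectors with $\|\rho_a\|_1\le B$. A *controller* has $m\ge|\mathcal A|$ nodes, actions $a_t(z)$, and updates $z\leftarrow f_t(z,o)$ with $f_t$ in a class $\mathcal C$. Let $\mathcal G$ consist of the tests
$$\mathbf 1\{d(q)=z\}\qquad\text{and}\qquad\mathbf 1\{f(d(q),o)=z\},$$
where $q\in\Delta_M$, $f\in\mathcal C$, and $d$ is an argmax of $m$ linear functions.

**Theorem 4.5 (Prediction Optimality).** *Given a weak agnostic learner for $\mathcal G$, one can find the following in time $\mathrm{poly}(M,m,B,H,1/\epsilon,1/\delta)$, with probability $1-\delta$: a policy whose value is at least $J(\pi)-\epsilon$ for every controller $\pi$ whose critic has the form $U_t(z,s)=\langle w_t(z),\phi(s)\rangle$ with $\|w_t(z)\|_1\le B$ (proof in Appendix A.4).*

## 5 CONSEQUENCES

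### 5.1 EFFICIENT LEARNING

We now take $S=|\mathcal S|$ finite. The POMDP is unknown, and the learner can only run episodes in which it sees states and rewards. No planning oracle is assumed.

**Theorem 5.1 (Efficient Agnostic Learning).** *In each case below, an algorithm uses polynomially many episodes in $S,|\mathcal A|,H,m,1/\epsilon,1/\delta$, and also $1/\sigma$ in case (c). With probability $1-\delta$, it returns a policy satisfying $J(\hat\pi)\ge J(\pi,\Sigma)-\epsilon$ for every $m$-readout policy allowed in that case. Its running time is polynomial times the stated factor, where $C$ is an absolute constant.*

*(a) Uncontrolled dynamics. If $T$ does not depend on the action, the factor is $1$.*

*(b) Bounded uncertainty. For any POMDP, against policies with $|\Sigma(h)|\le k$ for all $h$, the factor is $(2SH/\epsilon)^{Ck}$.*

*(c) Observability. Suppose that some $c:\mathcal O\to[m]$ with indicators in $\mathcal F$ satisfies*
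$$\Big\|\sum_sv(s)\Pr(c(o)=\cdot\mid s)\Big\|_1\ge\sigma\|v\|_1\quad\text{for all }v\in\mathbb R^S.\tag{8}$$
*Then the factor is $N^{C\sigma^{-4}\log N}$, where $N=2S|\mathcal A|Hm/(\sigma\epsilon)$.*

*(Proof in Appendix A.5.)*

Case (b) restricts only the competing policy. If the state leaves its scope with probability $\xi$, then $J(\pi,\Sigma)\ge J(\pi)-H\xi$. Deterministic filters correspond to $k=1$. The case $k=2$ already includes information gathering. An example is Heaven-Hell rendered as images, provided that $\mathcal F$ can read the agent's position and the priest's message.

### 5.2 NECESSITY

**Proposition 5.2.**

*(a) Let $\mathcal F$ be $\{0,1\}$-valued and closed under complement. Any algorithm with the guarantee of Theorem 5.1(a) yields a weak agnostic learner for $\mathcal F$.*

*(b) Competing with all readout policies is at least as hard as approximate planning in tabular POMDPs, even for a class with a polynomial-time weak learner.*

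*(c) If parity with noise rate $1/10$ cannot be learned in polynomial time, Theorem 5.1(a) fails when states are hidden, even for binary observations.*

*(Proof in Appendix A.6.)*

For uncontrolled dynamics, this gives an equivalence. With privileged state, recurrent policies over such a class $\mathcal F$ are efficiently agnostically learnable if and only if $\mathcal F$ itself is weakly agnostically learnable.

## 6 CONCLUSIONS

Privileged state separates learning in a POMDP into classification of single observations and planning with a finite sensor. The separation requires no correct model of the observations, and its cost is independent of the competing policy's memory. A history-state critic makes it efficient by supplying the particular tests that the planner needs. Open directions include control with sensors that have no small label set, decentralized execution, and a comparable guarantee for gradient-trained networks.

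## A PROOFS

### A.1 PROOF OF LEMMA 4.1

In each pass, for every $y$ and both signs, call the learner with
$$r=\pm(\mathbf 1\{Y=y\}-p_y(o)).$$
Estimate the correlation of each returned $g$ to within $\theta/4$ on fresh samples. If some estimate is at least $3\theta/4$, select one such $g$, replace $p$ by $\Pi(p\pm\frac\theta2g\,\mathbf e_y)$ with the corresponding sign, and start another pass. Otherwise stop. Allow at most $\lfloor8/\theta^2\rfloor+1$ passes, and divide $\delta$ among all calls and estimates.

Suppose that none of them fails. An accepted $g$ has correlation at least $\theta/2$, so its update lowers $\Phi$ by at least
$$2\cdot\tfrac\theta2\cdot\tfrac\theta2-\tfrac{\theta^2}4=\tfrac{\theta^2}4.$$
Since $\Phi\in[0,2]$, some allowed pass accepts nothing. A violation of multiaccuracy in that pass would have produced an estimate of at least $3\theta/4$. The cost bounds follow from the construction. $\square$

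### A.2 PROOF OF LEMMA 4.2

Let $\hat u(y)=\frac Mn\sum_ip_y(x_{t,i})u(x_{t,i})$. This is an average of independent variables in $[0,MH]$ with mean $O^pu(y)$. Add the constant function $H$ to the family. By Hoeffding's inequality, all deviations are at most $\kappa H/2$, except with probability
$$2M(|\mathcal A|^H+1)\exp\!\big(-n\kappa^2/(2M^2)\big)\le\kappa.$$

Consider the good event. Multiaccuracy gives $|O^p1(y)-1|\le M\alpha\le\kappa/2$, so
$$\frac Mn\sum_ip_y(x_{t,i})\in[1-\kappa,1+\kappa].$$
The entries in (3) therefore sum to a number in $[1-2\kappa,1]$. Moreover,
$$\tilde O_tu(y)-\hat u(y)=\tilde O_t(\bot\mid y)\,u(\bot)-\kappa\hat u(y)$$
is a difference of two numbers in $[0,2\kappa H]$. The total error is at most $2.5\kappa H$.

On the bad event, the error is at most $1.5H$, since $\tilde O_tu$ and $O^pu$ both take values in $[0,1.5H]$. Adding the two contributions proves the claim. $\square$

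### A.3 PROOF OF LEMMA 4.3

Run $(\pi,\Sigma)$ in the surrogate, and let $U$ be its critic in the real POMDP. Let $I_t$ indicate that no $\bot$ and no scope violation has occurred through time $t$. Put $u_t(o)=U(h_{t-1}a_{t-1}o,s_t)$ and $u_t(\bot)=0$. Since $U$ vanishes outside the scope, telescoping $I_tU(h_t,s_t)$ with (1) gives
$$J(\pi,\Sigma)-\tilde J(\pi,\Sigma)=\sum_{t=1}^H\mathbb E\big[I_{t-1}\,(Ou_t-\tilde O_tu_t)(y_t)\big].$$
By simplicity and (2), $|Ou_t-O^pu_t|\le MB\alpha=\kappa/2$. The variables $I_{t-1},h_{t-1},a_{t-1},s_t$ are independent of the stage-$t$ landmarks, so Lemma 4.2 applies to the single function $u_t$. In expectation, each term is at most $\kappa/2+4\kappa H\le4.5\kappa H$. $\square$

### A.4 PROOF OF THEOREM 4.5

We train one step at a time, in the forward-training style of Sun et al. [2016]. Set $\alpha=\epsilon/(5HmB)$. At step $t$, learn a prediction $q_t=p_t(q_{t-1},o_t)\in\Delta_M$ of $\phi(s_t)$, with an empty input at $t=0$.

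Use the procedure of Appendix A.1 with target $\phi(s_t)$ and failure probability $\delta/(H+1)$. In each pass, call the learner both on inputs $(q_{t-1},o_t)$ and on the current output $q_t$. Both kinds of hypothesis are functions of the input of $p_t$, so the same potential argument applies. At termination, each coordinate of $\phi(s_t)-q_t$ has absolute correlation at most $\alpha$ with all these tests. Consequently,
$$\big|\mathbb E\langle v(Z),\phi(s_t)-q_t\rangle\big|\le mB\alpha\tag{9}$$
whenever $\|v(z)\|_1\le B$ and $Z$ has the form $d(q_t)$ or $f(d(q_{t-1}),o_t)$.

The learned policy plays $\hat a_t=\arg\max_a\langle\rho_a,q_t\rangle$. For a competing controller, let $V_t=\max_z\langle w_t(z),q_t\rangle$, with maximizer $Z_t$ and $w_H=0$. Then
$$\begin{aligned}
\mathbb E V_t&\le\mathbb E\langle w_t(Z_t),\phi(s_t)\rangle+mB\alpha\\
&=\mathbb E\big[\langle\rho_{a_t(Z_t)},\phi(s_t)\rangle+\langle w_{t+1}(f_t(Z_t,o_{t+1})),\phi(s_{t+1})\rangle\big]+mB\alpha\\
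&\le\mathbb E\big[\langle\rho_{\hat a_t},q_t\rangle+V_{t+1}\big]+3mB\alpha\\
&\le\mathbb E\big[R(s_t,\hat a_t)+V_{t+1}\big]+4mB\alpha.
\end{aligned}$$
The inequalities use (9). The equality is the controller's Bellman equation, which applies because $Z_t$ depends only on the past. Finally, the constant test gives $V_0\ge J(\pi)-B\alpha$. Summing over $t$ proves the theorem. $\square$

### A.5 PROOF OF THEOREM 5.1

It suffices to obtain an error of a constant multiple of $\epsilon$.

**From episodes to a simulator.** We use the standard state-by-state exploration scheme [Jin et al., 2020]. A tabular MDP can be solved to any accuracy and confidence with polynomial time and episodes [e.g., Azar et al., 2017]. Put $\beta=\epsilon/(H(H+1)(S+1))$. For each pair $(t,s)$, learn a state-feedback policy that maximizes $\Pr(s_t=s)$ to within $\beta/4$, and estimate its success probability to within $\beta/4$. Keep the pair if the estimate is at least $\beta/2$.

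Every kept pair is reached with probability at least $\beta/4$ by a known policy. Its transitions, rewards, and, for $t\ge1$, observations can therefore be sampled in polynomial expected time. No policy reaches a discarded pair with probability above $\beta$. In particular, every time step has a kept state.

Estimate the initial distribution and the transitions from kept pairs to total variation $\beta$. Redirect probability from discarded states to any kept state at the same time. In case (a), use one estimate for all actions. This defines a POMDP with known latent dynamics, the real sensor, and at most $SH$ labels $(t,s)$ with $t\ge1$.

Under any policy, this POMDP and the real one can be coupled to agree except with probability $(H+1)(S+1)\beta$. All scoped values thus differ by at most $\epsilon$. Readout policies are $mH$-simple in both, so we apply Theorem 4.4 to the new POMDP. It remains to supply planners.

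**Case (a).** Actions affect neither states nor observations in the surrogate. Maximizing the expected immediate reward under the current belief is optimal and takes polynomial time.

**Case (b).** We use point-based backups [Pineau et al., 2003]. Assume $k\le S$, and let $r=\lceil2H^2k/\epsilon\rceil$. Let $\mathcal B$ contain the beliefs with support at most $k$ whose entries are multiples of $1/r$. Then $|\mathcal B|\le(S(r+1))^k$, and each belief with support at most $k$ is within $\ell_1$ distance $k/r$ of $\mathcal B$.

Let $P_{a,i}$ be the surrogate's joint transition and observation matrix at the current step. Starting from $\Gamma_H=\{0\}$, define for nonnegative vectors $b$
$$V_t(b)=\max_{w\in\Gamma_t}\langle w,b\rangle,\qquad W_t(b)=\max_a\Big[\langle R(\cdot,a),b\rangle+\sum_iV_{t+1}(bP_{a,i})\Big].$$
Here $\Gamma_t$ contains, for each $b\in\mathcal B$, a backed-up vector attaining $W_t(b)$. Both functions are maxima of linear functions with coefficients in $[0,H]$. They are therefore monotone, homogeneous, and $H$-Lipschitz in $\ell_1$. They agree on $\mathcal B$, so
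$$V_t(b)\ge W_t(b)-\frac{2Hk}{r}\|b\|_1$$
whenever $b$ has support at most $k$.

For a competing policy, let $b_h(s)$ be the probability of reaching history $h$ and state $s$ with no earlier scope violation. Let $b_h'$ be its restriction to $\Sigma(h)$, and let $a=\pi(h)$. Then
$$V_t(b_h)\ge V_t(b_h')\ge\langle R(\cdot,a),b_h'\rangle+\sum_iV_{t+1}(b_{hai})-\frac{2Hk}{r}\|b_h\|_1.$$
Summing over histories and times gives $V_0(b_0)\ge\tilde J(\pi,\Sigma)-\epsilon$.

The planner plays the action attached to a maximizing vector in $\Gamma_t$. By backward induction, it earns at least $V_t(b)$ from belief $b$. The planning term in (4) is thus at most $\epsilon$.

**Case (c).** Run ARB with accuracy $\epsilon\sigma/m$. After a successful audit, apply Lemma 4.2 and (2) to each function $H\mathbf 1\{c(\cdot)=j\}$, with value zero at $\bot$. For each $j$, the largest error over states in the probability of $c=j$ has expectation at most $4.5\kappa$. The probability of $\bot$ is at most the sum of these $m$ errors.

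At each stage, the largest $\ell_1$ distance between the real and surrogate laws of $c$ therefore has expectation at most $9\kappa m$. By Markov's inequality and a union bound, all these distances are at most $\sigma/2$, except with probability $18\kappa mH/\sigma+\eta^2$. This exceptional event costs at most $2\epsilon$ in expected return.

Otherwise, since merging observations cannot increase an $\ell_1$ norm, every surrogate sensor satisfies (8) with $\sigma/2$. Discarded states may be restored as unreachable states with private observation symbols, which preserves this property.

We use the belief contraction theorem of Golowich et al. [2022]. In such a POMDP, take a window of length $L\ge C'\sigma^{-4}\log(S/\xi)$, where $C'$ is an absolute constant. Under any policy and initial belief, the true belief has expected $\ell_1$ distance at most $\xi$ from the belief computed using the last $L$ action-observation pairs and a uniform prior. Exact beliefs are used during the first $L$ steps.

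Form the MDP whose states are these windows and whose rewards and next observations are predicted by the window beliefs. Telescoping along a surrogate trajectory shows that each policy's value in this MDP is within $2H^2\xi$ of its surrogate value. Solving the MDP from the current belief therefore estimates all optimal action values to within $2H^2\xi$. Acting greedily at every step loses at most $4H^3\xi$. Taking $\xi=\epsilon/(4H^3)$ gives the stated running time, because the number of surrogate observations is polynomial in $N$.

**Confidence.** Let $v$ be the supremum of the competing values. In each case, $\mathbb E\,J(\hat\pi)\ge v-\epsilon'$ for a constant multiple $\epsilon'$ of $\epsilon$. Since $0\le J\le H$, a run achieves $v-2\epsilon'$ with probability at least $\min\{1,\epsilon'/H\}$. Repeat polynomially many times and select the best policy by Monte Carlo evaluation. The planners use no episodes, so the number of episodes remains polynomial. $\square$

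### A.6 PROOF OF PROPOSITION 5.2

(a) Given examples $(o,r)$, round $r$ without bias to $s\in\{\pm1\}$. Consider the uncontrolled problem that draws $(s,o)$ and pays one for guessing $s$. Its episodes can be simulated from examples.

If $\mathbb E[rf]\ge\alpha$, then either $\mathbb E[s(2f-1)]\ge\alpha$ or $\mathbb E[s]\ge\alpha$. Hence some $2$-readout policy has value at least $(1+\alpha)/2$. A policy within $\alpha/4$ of this value gives a hypothesis with correlation at least $\alpha/2$.

(b) For finite $\mathcal O$, let $\mathcal F$ contain the constant and the indicators of single observations. Enumeration gives a weak learner, and every deterministic policy is an $|\mathcal O|$-readout policy. Running the learning algorithm on a given tabular model therefore produces a near-optimal plan.

(c) We use the parity construction of Mossel and Roch [2005]. The environment emits uniform bits. Its state records the time, the latest bit, and the running parity of a secret subset of the bits. At the end, the parity is flipped with probability $1/10$, and the agent is paid for guessing it.

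The number of states is linear in the horizon, the dynamics are uncontrolled, and a $2$-readout policy has value $0.9$. An episode with hidden states can be simulated from one noisy parity example. A policy of value at least $0.85$ computes the noiseless parity on at least $15/16$ of the inputs. Comparing its outputs on random pairs of inputs that differ in one coordinate then recovers each bit of the secret by majority vote. $\square$
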